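\documentclass[11pt,a4paper]{article}
\usepackage[top=3cm,bottom=3cm,left=2cm,right=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\usepackage{sectsty}
\allsectionsfont{\centering\normalfont\scshape}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ba}{\bm{a}}
\newcommand{\aeq}{\bm{a}^{\mathrm{eq}}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Ical}{\mathcal{I}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Minimax extrapolation of feature allocations\\ from plots of arbitrary areas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

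\begin{abstract}
Gibbs-type feature models extrapolate species accumulation curves from presence--absence records on $n$ plots of equal area. We determine how far such an extrapolation can be supported by the data, and how this depends on the way the surveyed area is divided into plots. Species are assumed independent and randomly placed. For every design, and for communities with at least $M$ expected species in the survey, the area can be extrapolated by a factor $\tau\ge2$ with vanishing minimax relative error if and only if $\tau=o(d)$. Here $d$ is the least degree of a monic polynomial whose modulus is at most $1/M$ at all subset sums of the relative plot areas. The lower bound already holds near any Indian buffet process with positive discount. Near a Poisson mixture of beta Bernoulli models, the same degree determines the minimax rate for richness. Equal plots give $d\asymp\min(n,\log M)$, whereas areas proportional to $1,2,4,\ldots$ give $d\asymp\min(2^n,\log M)$, which is the best possible order. Finally, for fixed $n$ and $\tau$ and in the limit $M\to\infty$, equal plots have strictly the largest minimax error among all designs.
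\end{abstract}

\section{Introduction}

The prediction of unseen species goes back to \citet{Goo56} and \citet{Efr76}. When individuals are sampled one at a time, its limits are well understood. A sample can be extrapolated by a factor that is logarithmic in its size \citep{Val16,Orl16}. \citet{Orl16} showed that it cannot be extrapolated further, and \citet{Pol19} found the minimax exponent. For incidence data, which record only the species present in each plot, the natural framework is that of feature allocations \citep{Bro13}. \citet{Ghi24} developed the Bayesian theory of the product form models of \citet{Bat18}, which they call Gibbs-type feature models. They obtained in closed form the law of the number of new species in $m$ further plots, for every $m$, and the posterior law of the richness. See \citet{Ber25} for later extensions.

That analysis rests on two premises: the species frequencies follow a given parametric form, and the plots are exchangeable, as they are when their areas are equal. In this paper we ask how much of the extrapolation survives without the first premise, and what can be gained by giving up the second. We keep the independence of species, and we relate plots of different areas through random placement \citep{Col81}. We obtain (i) upper and lower bounds for the minimax relative error of extrapolation, which identify the prediction horizon of \emph{every} design; (ii) the minimax rate for richness near a Poisson mixture of beta Bernoulli models, again for every design; and (iii) an exact comparison showing that equal plots are the worst design when the number of species tends to infinity. One consequence is an exponential separation. In a sufficiently rich community, consistent extrapolation by a factor $\tau$ needs a number of equal plots of larger order than $\tau$. With doubling areas it is enough that $n-\log_2\tau\to\infty$, and no design needs fewer plots.

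The reason is that presence--absence records can be pooled. The data reveal the number of species in every union of plots. With equal plots these unions have $n+1$ different areas, and with unequal plots they may have $2^n$. The main work is to determine how many of these areas are usable in the presence of sampling noise, and to show that the joint pattern of presences carries no further information, however many plots there are.

The closest results concern equal sampling units. Predictors with a logarithmic horizon were given for incidence data by \citet{Orl16} and \citet{Zou16}. The lack of identifiability at a fixed number of units is discussed by \citet{Lin03} and \citet{Mao05}. More recently, \citet{Eri26} revisited the unseen species problem and its lower bounds, and \citet{Col26} studied when to stop adding units. \citet{Li22} compare several recording schemes within a Poisson process framework like ours. Geometric series of volumes are classical in dilution assays \citep{Fis22}, where they serve to estimate a single density. We are not aware of earlier minimax results that depend on the plot areas. Among our tools, Blaschke products come from M\"untz approximation \citep{New74,Bor95}, and the comparison of exponents is the improvement theorem of Pinkus and \citet{Smi78}. The duality between linear predictors and two-point bounds is used as in \citet{Efr76} and \citet{Pol19}.

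Section~\ref{sec:model} introduces the model and the resolution of a design. Section~\ref{sec:general} contains the general minimax theory, and Section~\ref{sec:examples} compares equal and unequal plots. A discussion follows, and all proofs are given in the supplementary material.

\section{Feature allocation models on plots of arbitrary areas}\label{sec:model}

\subsection{Preliminary concepts}

A \emph{design} is a vector $\ba=(a_1,\ldots,a_n)$ of areas of disjoint plots, with $a_1\ge\cdots\ge a_n>0$ and $\sum_ia_i=1$. The equal design is $\aeq=(1/n,\ldots,1/n)$. A species with density $x>0$ has a $\mathrm{Poisson}(ax)$ number of individuals in a region of area $a$, independently over disjoint regions and over species. It is therefore present with probability $1-e^{-ax}$. The densities form a Poisson process on $(0,\infty)$ whose \emph{intensity} $\nu$ satisfies $\int\min(1,x)\,\nu(\D x)<\infty$. For equal plots this is the usual Bernoulli process model directed by a completely random measure, with feature probabilities $q=1-e^{-x/n}$.

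The \emph{survey} is the resulting feature allocation. It records, for every non-empty $S\subseteq[n]$, how many species are present exactly in the plots of $S$. These counts are independent Poisson variables. Put $a(S)=\sum_{i\in S}a_i$, and let $K_S$ be the number of species present in at least one plot of $S$. Then $\E(K_S)=\Phi(a(S))$, where
\[
\Phi(s)=\int_0^\infty(1-e^{-sx})\,\nu(\D x)
\]
is the expected accumulation curve. By inclusion--exclusion, two intensities give the survey the same law if and only if their curves agree on the set of \emph{pooled areas}
\[
\Sigma=\{a(S):S\subseteq[n]\}\subset[0,1].
\]

For $\tau\ge1$, let $K(\tau)$ be the number of species found in the survey or in a further region of area $\tau-1$. The richness is $N=K(\infty)$. In the notation of \citet{Ghi24}, $K(1)=K_n$ and $K(1+m/n)=K_n+K_m^{(n)}$. When $\Phi(\tau)<\infty$, the difference $K(\tau)-K(1)$ is Poisson with mean $\Phi(\tau)-\Phi(1)$ and is independent of the survey. We study the minimax relative error
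\begin{equation}\label{eq:risk}
R(\ba,M,\tau)=\inf_{\hat K}\ \sup_{\nu:\ \Phi(1)\ge M}\ \frac{[\E_\nu\{\hat K-K(\tau)\}^2]^{1/2}}{\Phi(\tau)},\qquad 1<\tau<\infty,
\end{equation}
where $\hat K$ ranges over all functions of the survey.

\subsection{Gibbs-type intensities and their neighbourhoods}

Suppose that the feature probabilities for a plot of area $1/n$ have intensity $c_0q^{-1-\alpha}(1-q)^{\theta+\alpha-1}\D q$, with $\alpha<1$ and $\theta>-\alpha$. In terms of densities, this is
\begin{equation}\label{eq:gibbs}
\nu_0(\D x)=\frac{c_0}{n}\,(1-e^{-x/n})^{-1-\alpha}e^{-(\theta+\alpha)x/n}\,\D x.
\end{equation}
For $\alpha\in[0,1)$ and $c_0=\gamma\Gamma(1+\theta)/\{\Gamma(1-\alpha)\Gamma(\theta+\alpha)\}$, we obtain the Indian buffet process (\textsc{ibp}) of \citet{Teh09}. For $\alpha<0$ and $c_0=\lambda\Gamma(\theta)/\{\Gamma(-\alpha)\Gamma(\theta+\alpha)\}$, we obtain the Poisson mixture of beta Bernoulli (\textsc{bb}) models of \citet{Ghi24}. For $\alpha\neq0$ we define the \emph{size} of $\nu_0$ as
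\begin{equation}\label{eq:size}
M=\begin{cases}
\Phi_0(1)=\gamma\sum_{i=1}^n(\theta+\alpha)_{i-1}/(\theta+1)_{i-1}, & 0<\alpha<1,\\[2pt]
\Phi_0(\infty)-\Phi_0(1)=\lambda(\theta+\alpha)_n/(\theta)_n, & \alpha<0,
\end{cases}
\end{equation}
where $\Phi_0$ is the curve of $\nu_0$ and $(x)_n=\Gamma(x+n)/\Gamma(x)$. This is the expected number of observed species in the first case, and of unobserved species in the second. Moderate departures from the parametric form are described by
\[
\Ncal(\nu_0)=\{\nu:\ \nu_0/2\le\nu\le3\nu_0/2\}.
\]

For given $(\alpha,\theta)$, the means of all counts in the survey are proportional to $c_0$, so $K(1)$ is sufficient for $c_0$ under every design. Hence, whatever the prior on $c_0$, the predictive law in Theorem~3 of \citet{Ghi24} does not change when the plots are made unequal. The design matters only once the shape of the intensity is uncertain.

\subsection{The resolution of a design}

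For $M>1$, we call \emph{resolution} of the design the integer
\begin{equation}\label{eq:d}
d(\ba,M)=\min\Big\{\deg P:\ P\text{ is a monic polynomial and }\max_{s\in\Sigma}|P(s)|\le1/M\Big\}.
\end{equation}
It is non-decreasing in $M$, and it equals the cardinality $|\Sigma|$ for large $M$. It can be read as the number of pooled areas that remain distinct at precision $1/M$.

\begin{proposition}[Bounds on the resolution]\label{prop:d}
For every design and $M>1$, we have $d(\ba,M)\le\min\{|\Sigma|,\,1+\log_4(2M)\}$. If $\Sigma$ contains an arithmetic progression with $L\ge2$ terms and total length $\ell>0$, then
\[
d(\ba,M)\ge\min\Big\{L,\ \frac{\log M}{\log(4e/\ell)}\Big\}.
\]
\end{proposition}

\section{Minimax theory for a general design}\label{sec:general}

\subsection{Extrapolation of the accumulation curve}

Our first main result states that the resolution is the prediction horizon.

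\begin{theorem}[Prediction horizon]\label{thm:horizon}
There are universal constants $c,C>0$ such that, for every design $\ba$, every $M\ge2$ and every finite $\tau\ge2$,
\[
c\,e^{-Cd/\tau}\le R(\ba,M,\tau)\le C\,e^{-cd/\tau},\qquad d=d(\ba,M).
\]
Moreover, let $\nu_0$ be an \textsc{ibp} intensity of size $M$ with $\alpha\in(0,1)$. The lower bound still holds, with constants depending only on $(\alpha,\theta)$, when the supremum in \eqref{eq:risk} is restricted to those $\nu\in\Ncal(\nu_0)$ with $\Phi(1)=M$.
\end{theorem}

Thus, along any sequence of designs and of values $M,\tau\ge2$, the error tends to zero if and only if $\tau=o(d)$. The constants do not depend on the number of plots. The upper bound is attained by a linear combination $\sum_jc_jK_{S_j}$ of the species counts of at most $d$ unions of plots. Its proof applies equally to a fixed community $(x_j)_{j\ge1}$, with $\nu=\sum_j\delta_{x_j}$.

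The lower bound comes from the following construction, which also covers models with finitely many features.

\begin{proposition}[Undetectable departures from a Gibbs-type model]\label{prop:alt}
Let $\nu_0$ be as in \eqref{eq:gibbs}, with $\alpha\ne0$ and size $M\ge2$. Let $\ba$ be any design, $d=d(\ba,M)$ and $2\le\tau<\infty$. There exists $\nu_1\in\Ncal(\nu_0)$ with $\Phi_1(1)=\Phi_0(1)$ such that the laws of the survey under $\nu_0$ and $\nu_1$ are within $1/M$ in total variation, and
\begin{itemize}
\item[(i)] if $0<\alpha<1$, then $\Phi_0(\tau)-\Phi_1(\tau)\ge c\,e^{-Cd/\tau}\,\Phi_0(\tau)$;
\item[(ii)] if $\alpha<0$, then $\Phi_0(\infty)-\Phi_1(\infty)\ge c\,M d^{\alpha}$.
\end{itemize}
The constants $c,C>0$ depend only on $(\alpha,\theta)$.
\end{proposition}

When $M$ is large, no model check based on the survey can tell $\nu_1$ from $\nu_0$. This includes the comparisons of accumulation curves, frequency counts and deviances proposed by \citet{Ghi24}. Yet in case (i) the two extrapolations differ by a fixed proportion as soon as $\tau\ge d$.

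\subsection{Richness estimation}

Richness cannot be estimated without a restriction on the rarest species. The neighbourhood $\Ncal(\nu_0)$ supplies one, and the resolution then determines the rate.

\begin{theorem}[Minimax rate for richness]\label{thm:richness}
Let $\nu_0$ be the intensity of a Poisson mixture of \textsc{bb}s, so that $\alpha<0$, with size $M\ge2$. There are $c,C>0$, depending only on $(\alpha,\theta)$, such that for every design
\[
c\,Md^{\alpha}\le\inf_{\hat N}\sup_{\nu\in\Ncal(\nu_0)}\{\E_\nu(\hat N-N)^2\}^{1/2}\le C\,Md^{\alpha},\qquad d=d(\ba,M).
\]
\end{theorem}

Under $\nu_0$ itself, the posterior standard deviation of $N$ is $M^{1/2}$ \citep[Proposition~8]{Ghi24}. If the intensity is known only within a constant factor, a fraction of order $d^{-|\alpha|}$ of the unobserved species remains undetermined. By Proposition~\ref{prop:d}, this fraction is at least of order $(\log M)^{-|\alpha|}$ for every design.

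\section{Equal and unequal plots}\label{sec:examples}

\subsection{An exponential separation}

The \emph{doubling design} has areas $a_i=2^{n-i}/(2^n-1)$. Its pooled areas form an arithmetic progression of length one with $2^n$ terms, while those of $\aeq$ form one with $n+1$ terms. Since $|\Sigma|\le2^n$ for every design, Proposition~\ref{prop:d} and Theorem~\ref{thm:horizon} give the following.

\begin{corollary}[Equal and doubling plots]\label{cor:sep}
Let $M\ge2$. Up to universal constants, the resolution is $\min(n,\log M)$ for equal plots, it is $\min(2^n,\log M)$ for doubling plots, and it is at most $\min(2^n,\log M)$ for every design with $n$ plots. Hence, for $m\ge n$ further plots of average size, $R(\ba,M,1+m/n)\to0$
\begin{itemize}
\item[(i)] with equal plots, if and only if $m=o\{n\min(n,\log M)\}$;
\item[(ii)] with doubling plots, if and only if $m=o\{n\min(2^n,\log M)\}$.
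\end{itemize}
The condition in (ii) is necessary for every sequence of designs.
\end{corollary}

A horizon of order $\log M$, familiar from sampling of individuals, is therefore reached by presence--absence records on about $\log_2\log M$ doubling plots. With equal areas it takes of order $\log M$ plots. Likewise, when $\log M\ge2^n$, the error in Theorem~\ref{thm:richness} is of order $Mn^{-|\alpha|}$ for equal plots and $M2^{-n|\alpha|}$ for doubling plots.

An exponential gain does not require very different areas. Let $n$ be even and $\eta\in(0,1]$. Take $n/2$ pairs of plots, the $i$th pair having areas proportional to $1$ and $1+\eta2^{-i}$. Choosing one plot from each pair produces a progression with $2^{n/2}$ terms and length at least $\eta/(4n)$. Hence $d\ge\min\{2^{n/2},\log M/\log(16en/\eta)\}$.

\subsection{Comparison of designs for rich communities}

We now compare designs exactly, with no unspecified constants. Let $s_k=a_1+\cdots+a_k$ be the pooled area of the $k$ largest plots, so that $s_k\ge k/n$. The predictor $\sum_kb_kK_{[k]}$ of $K(\tau)$ has bias $\int e_b\,\D\nu$. Under equal plots, the predictor $\sum_kc_kK_{[k]}$ has bias $\int e^*_c\,\D\nu$. The two bias functions are
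\[
e_b(x)=\sum_{k=1}^nb_k(1-e^{-s_kx})-(1-e^{-\tau x}),\qquad
e^*_c(x)=\sum_{k=1}^nc_k(1-e^{-kx/n})-(1-e^{-\tau x}).
\]
Under equal plots, every predictor that is linear in the frequency counts has a bias of the second form. This includes predictors of Good--Toulmin and jackknife type.

\begin{theorem}[Equal plots are the worst design in the limit]\label{thm:worst}
Let $\ba$ be a design with $n$ plots.
\begin{itemize}
\item[(i)] Let $\tau\in(1,\infty]$. For every $c\in\R^n$ there is $b\in\R^n$ such that $e_b(x)$ lies between $0$ and $e^*_c(x)$ for all $x>0$.
\item[(ii)] Let $\tau\in(1,\infty)$. The limit $R(\ba,\infty,\tau)=\lim_{M\to\infty}R(\ba,M,\tau)$ exists, and
\begin{equation}\label{eq:limit}
R(\ba,\infty,\tau)=\min_{(b_s)}\ \sup_{x>0}\Big|1-\sum_{s\in\Sigma\setminus\{0\}}b_s\frac{1-e^{-sx}}{1-e^{-\tau x}}\Big|.
\end{equation}
If $\ba\ne\aeq$, then $R(\ba,\infty,\tau)<R(\aeq,\infty,\tau)$.
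\end{itemize}
\end{theorem}

Part (i) holds species by species, so it also yields a comparison at each single intensity. Let $\Ical(\ba,\nu,\tau)$ be the closure of the set of finite values $\tilde\Phi(\tau)$, as $\tilde\nu$ ranges over the intensities that give the survey the same law as $\nu$. This interval describes what the law of the survey determines about $\Phi(\tau)$.

\begin{corollary}[Nested identified sets]\label{cor:nested}
Let $\tau\in(1,\infty]$, and let $\nu$ have infinite support and $\Phi(\tau)<\infty$. Then $\Ical(\ba,\nu,\tau)\subseteq\Ical(\aeq,\nu,\tau)$ for every design $\ba$ with $n$ plots.
\end{corollary}

For finite $\tau$, the corollary applies to all the intensities \eqref{eq:gibbs}. For $\alpha<0$ and $\tau=\infty$, it shows that equal plots give the weakest identifiable lower bound on the expected richness.

\section{Discussion}

Gibbs-type feature models provide a prediction at every horizon. For independent and randomly placed species, our results locate the point beyond which no predictor is uniformly accurate, even near an \textsc{ibp} with positive discount. With equal plots this point is $m\asymp n\min(n,\log M)$. A change of design can replace the $n$ inside the minimum by $2^n$, and it cannot improve the order of the other term.

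Some limitations should be kept in mind. First, the constants in Theorems~\ref{thm:horizon} and~\ref{thm:richness} are not optimized, and we draw no numerical conclusion for the two surveys analysed by \citet{Ghi24}. These have $102$ and $50$ plots and slightly more than $200$ species each, so the logarithmic term is the smaller one. In that regime unequal areas save plots, but they do not extend the order of the horizon. Secondly, Theorem~\ref{thm:worst} concerns bias and the limit $M\to\infty$. It does not rank designs at a fixed $M$, where a design with one dominant plot can have a much lower resolution than equal plots. Thirdly, we have not established local lower bounds at $\alpha=0$. Finally, the gain from unequal areas relies on random placement, and its behaviour under spatial aggregation is left open.

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
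\renewcommand{\theHsection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theHequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\begin{center}
\LARGE Supplementary material
\end{center}

\section*{Organization of the supplementary material}

Section~\ref{app:d} proves Proposition~\ref{prop:d}. Section~\ref{app:lemmas} contains the analytic lemmas. Sections~\ref{app:general} and~\ref{app:examples} prove the results of Sections~\ref{sec:general} and~\ref{sec:examples}, respectively. The positive constants $c$ and $C$ may change from line to line. They never depend on the design, on $M$, on $\tau$, or on the scale $T$ introduced below.

\section{Proofs of Section~\ref{sec:model}}\label{app:d}

Let $\delta_k$ be the minimum of $\max_\Sigma|P|$ over monic polynomials $P$ of degree $k$. Then $d(\ba,M)$ is the first $k$ with $\delta_k\le1/M$. We have $\delta_0=1$, and the monic Chebyshev polynomials of $[0,1]$ give
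\begin{equation}\label{eq:cheb}
\delta_k\le2\cdot4^{-k},\qquad k\ge0.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:d}}

Write $d=d(\ba,M)\ge1$. The polynomial vanishing on $\Sigma$ shows that $d\le|\Sigma|$. Moreover $1/M<\delta_{d-1}\le2\cdot4^{1-d}$, which gives the other upper bound.

For the lower bound, suppose that $d\le L-1$. The progression contains $d+1$ equally spaced points with step $g=\lfloor(L-1)/d\rfloor\,\ell/(L-1)\ge\ell/(2d)$. On these points, the $d$th finite difference of a monic polynomial of degree $d$ equals $d!\,g^d$. Hence $1/M\ge\delta_d\ge d!\,(g/2)^d\ge\{\ell/(4e)\}^d$. \qed

\section{Auxiliary lemmas}\label{app:lemmas}

\subsection{Inversion of rational Laplace transforms}

Let $T\ge1$, and let $l,b$ be integers. We say that a rational function $f$ is of \emph{type $(l,b)$ at scale $T$} if, for every $j\ge0$ and every real $y\neq0$,
\[
T^j\Big|\frac{\D^j}{\D y^j}f(\ii y)\Big|\le C_j\begin{cases}(|y|/T)^{l-2j},&|y|\le T,\\ (|y|/T)^{-b},&|y|\ge T.\end{cases}
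\]
The constants $C_j$ follow the convention above. By Leibniz's rule, types add under multiplication. A function of type $(l,b)$ is also of type $(l',b')$ when $l'\le l$ and $b'\le b$. Direct differentiation shows that $z/T$ is of type $(1,-1)$ and that $T/(z+T)$ is of type $(0,1)$. Hence $z/(z+T)$ is of type $(1,0)$.

\begin{lemma}\label{lem:laplace}
(a) Let $B(z)=\prod_j(z-r_j)/(z+r_j)$, where $r_j>0$ and $\sum_jr_j\le CT$. Then, at scale $T$, the function $B$ is of type $(0,0)$ and $1-B$ is of type $(0,1)$.

(b) Let $f$ be a real rational function with all poles in $\{\operatorname{Re}z<0\}$, of type $(0,b)$ with $b\ge2$. Suppose that $f$ or $1-f$ is of type $(2p,0)$, with $p\ge1$. Then $f(z)=\int_0^\infty e^{-zx}h(x)\D x$ for $\operatorname{Re}z\ge0$, where $h$ is real and
\[
|h(x)|\le CT\min\{(Tx)^{b-2},(Tx)^{-p}\}.
\]
\end{lemma}

\begin{proof}
(a) For $y\ne0$ we have $B(\ii y)=e^{\psi(y)}$, where $\psi(y)=-\sum_j\int_{-r_j}^{r_j}(\ii y+t)^{-1}\D t$ is purely imaginary. Since $|\ii y+t|\ge|y|$, we get $|\psi^{(k)}(y)|\le C\,k!\,T|y|^{-k-1}$ for all $k\ge0$. Thus $|1-B(\ii y)|\le\min(2,CT/|y|)$. For $j\ge1$, the chain rule bounds the $j$th derivative of $e^\psi$ by $C_j|y|^{-j}\max_{1\le k\le j}(T/|y|)^k$. This is at most $C_jT^j|y|^{-2j}$ for $|y|\le T$, and at most $C_jT^{-j}(T/|y|)$ for $|y|\ge T$.

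(b) By partial fractions, $f$ is the Laplace transform of a real, exponentially decaying function $h$. Extend $h$ by zero to $x<0$. Fourier inversion gives $h(x)=(2\pi)^{-1}\int e^{\ii xy}f(\ii y)\D y$. Since $\int|y|^{b-2}|f(\ii y)|\D y\le CT^{b-1}$, the function $h$ is $b-2$ times continuously differentiable on $\R$, with $|h^{(b-2)}|\le CT^{b-1}$. Taylor's formula at zero gives the first bound. The $p$th derivative of $y\mapsto f(\ii y)$ is bounded by $CT^{-p}\min\{1,(T/|y|)^2\}$. Integrating by parts $p$ times gives the second bound.
\end{proof}

\subsection{Approximation by pooled areas}

\begin{lemma}\label{lem:approx}
Fix an integer $p\ge0$. Let $M\ge2$ and $d=d(\ba,M)$. Let $k\le d/16$ be a positive multiple of $2p+2$, and let $2\le\tau\le k$. There exist $u_1,\ldots,u_k\in\Sigma\cap[1/2,1]$ and real numbers $c_1,\ldots,c_k$, with $\sum_jc_j=1$ and $\sum_j|c_j|\le CM^{1/4}$, such that for all $x>0$:
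\begin{itemize}
\item[(a)] if $p=0$, then $\big|e^{-\tau x}-\sum_jc_je^{-u_jx}\big|\le Ce^{-k/(2\tau)}\min(1,\tau x)$;
\item[(b)] if $p\ge1$ and $\tau=k$, then $\big|\sum_jc_je^{-u_jx}\big|\le C(1+kx)^{-p}$.
\end{itemize}
The constant $C$ depends only on $p$.
\end{lemma}

\begin{proof}
\textbf{Choice of the nodes.} Let $d'=d(\ba,M^{1/8})$. Raising a polynomial to the eighth power shows that $d\le8d'$. By minimality, $\delta_{d'-1}>M^{-1/8}$. Hence $|\Sigma|\ge d'$ and, by \eqref{eq:cheb}, $4^{d'}\le8M^{1/8}$.

Choose $d'$ points of $\Sigma$ that maximize the product of their mutual distances. Each chosen point $u_j$ maximizes $s\mapsto\prod_{i\ne j}|s-u_i|$ over $\Sigma$, so that
\begin{equation}\label{eq:fekete}
\prod_{i\ne j}|u_j-u_i|\ge\delta_{d'-1}>M^{-1/8}.
\end{equation}
The set $\Sigma$ is invariant under $s\mapsto1-s$. After a reflection, if necessary, at least $d'/2\ge k$ of the chosen points lie in $[1/2,1]$, and we keep $k$ of these. All distances are at most one, so \eqref{eq:fekete} remains true for the retained points.

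\textbf{Choice of the coefficients.} Split the nodes into $2p+2$ groups of equal size. Let $B_i(z)$ be the product of $(z-u_j)/(z+u_j)$ over the $i$th group, and put
\[
H(z)=(z/k)^{2p}\prod_{i=1}^{2p+2}\{1-B_i(z)\}.
\]
By Lemma~\ref{lem:laplace}(a), $H$ is of type $(2p,2)$ at scale $k$. For each node we have $(\tau+u_j)/(\tau-u_j)\ge e^{2u_j/\tau}\ge e^{1/\tau}$. Since $k/\tau\ge1$, this gives
\begin{equation}\label{eq:H}
|H(-\tau)|\ge(\tau/k)^{2p}\big(e^{k/\{(2p+2)\tau\}}-1\big)^{2p+2}\ge c\,(\tau/k)^{2p}e^{k/\tau}\ge c.
\end{equation}
The poles of $H$ are simple, so we may define the $c_j$ by
\[
f(z):=\frac{H(z)}{H(-\tau)(z+\tau)}=\frac1{z+\tau}-\sum_{j=1}^k\frac{c_j}{z+u_j}.
\]
As $f(z)=O(|z|^{-3})$ at infinity, $\sum_jc_j=1$.

If $u_j$ is not in the $i$th group, then $|B_i(-u_j)|\ge1$, and so $|1-B_i(-u_j)|\le2|B_i(-u_j)|$. By \eqref{eq:fekete}, the residue of $H$ at $-u_j$ therefore has modulus at most
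\[
2^{2p+1}\,2u_j\prod_{i\ne j}\frac{u_j+u_i}{|u_j-u_i|}\le2^{2p+1}2^kM^{1/8}.
\]
Using \eqref{eq:H} and $\tau-u_j\ge1$, we obtain $\sum_j|c_j|\le Ck2^kM^{1/8}\le C4^{d'}M^{1/8}\le CM^{1/4}$.

\textbf{Error bounds.} The function $f$ is the Laplace transform of $h(x)=e^{-\tau x}-\sum_jc_je^{-u_jx}$, and $h(0)=0$. Let $p=0$. We have $\int|H(\ii y)|\D y\le Ck$ and $|\ii y+\tau|\ge\max(\tau,|y|)$. Fourier inversion and \eqref{eq:H} then give $|h|\le C(k/\tau)e^{-k/\tau}$ and $|h'|\le Cke^{-k/\tau}$, which prove (a).

If $p\ge1$ and $\tau=k$, then $kf$ is of type $(2p,3)$ at scale $k$. Lemma~\ref{lem:laplace}(b) gives $|h(x)|\le C\min\{kx,(kx)^{-p}\}$. Together with $e^{-kx}\le C(1+kx)^{-p}$, this proves (b).
\end{proof}

\subsection{Control of the joint pattern of presences}

The survey consists of $2^n-1$ counts, so a direct use of inclusion--exclusion would lose a factor that is exponential in $n$. The next two lemmas reduce the loss to a factor that is exponential in $d$.

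Fix an integer $d\ge1$. Call \emph{large} the plots in $I=[\min(n,2d)]$, and \emph{small} the remaining ones. Let $\varepsilon\ge0$ be the total area of the small plots, and define
\begin{equation}\label{eq:discs}
\Dcal=\bigcup_{S\subseteq I}\{z\in\mathbb{C}:|z-a(S)-\varepsilon|\le2\varepsilon\}\subseteq\{|z|\le3\}.
\end{equation}

\begin{lemma}\label{lem:norming}
Every polynomial $P$ of degree at most $d$ satisfies $\sup_{\Dcal}|P|\le(10e)^d\max_\Sigma|P|$.
\end{lemma}

\begin{proof}
If $\varepsilon=0$, then $\Dcal=\Sigma$. Otherwise $n>2d$, and we put $g=\varepsilon/(2d)$. Fix $S\subseteq I$. Let $\bar S$ be the union of $S$ and all the small plots, and let $s=a(\bar S)$ be the centre of the corresponding disc.

We claim that there are $d$ disjoint groups of plots, each of area at least $g$, that lie either all inside $\bar S$ or all outside it. If $a_{2d}\ge g$, we take single large plots, since at least $d$ of them lie on the same side. If $a_{2d}<g$, every small plot has area below $g$. We then collect small plots until their area first reaches $g$, and repeat. Each group has area below $2g=\varepsilon/d$, so $d$ groups can be formed, and they all lie inside $\bar S$.

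Remove these groups from $\bar S$, or add them to it, in order of increasing area. This produces points $s\pm y_0,\ldots,s\pm y_d$ of $\Sigma$, with a common sign. Here $y_0=0$, and the gaps $g_i=y_i-y_{i-1}$ satisfy $g\le g_1\le\cdots\le g_d$.

Let $|\zeta|\le2\varepsilon=4dg$. For $i<j$, we have $|\zeta-y_i|\le5dg_{i+1}$ and $y_j-y_i\ge(j-i)g_{i+1}$. For $i>j$, we have $y_i/i\ge g$, so $|\zeta-y_i|\le5d\,y_i/i$, while monotonicity of the gaps gives $y_i-y_j\ge(i-j)y_i/i$. In both cases $|\zeta-y_i|/|y_j-y_i|\le5d/|j-i|$. Lagrange interpolation now yields
\[
|P(s\pm\zeta)|\le\max_\Sigma|P|\sum_{j=0}^d\frac{(5d)^d}{j!\,(d-j)!}=\frac{(10d)^d}{d!}\max_\Sigma|P|\le(10e)^d\max_\Sigma|P|.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:tv}
Let $\nu_0,\nu_1$ be intensities whose difference $\Delta=\nu_0-\nu_1$ satisfies $\int e^{4x}|\Delta|(\D x)<\infty$, and put $F(z)=\int(1-e^{-zx})\Delta(\D x)$. The total variation distance between the two laws of the survey is at most $2\cdot9^d\sup_{\Dcal}|F|$.
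\end{lemma}

\begin{proof}
Record for each species the set $S\subseteq I$ of large plots that it occupies, and its total number $r$ of individuals in the small plots. The survey can be generated from these records by assigning each such individual to the small plot $i$ with probability $a_i/\varepsilon$. This rule does not depend on the intensity, so it suffices to compare the laws of the records.

The numbers of species with records $(S,r)\ne(\emptyset,0)$ are independent Poisson variables. The total variation distance is therefore at most the sum of the absolute differences of their means. Expanding $\prod_{i\in S}(1-e^{-a_ix})$, the difference for $(S,r)$ equals
\[
\sum_{S'\subseteq S}(-1)^{|S'|}\int e^{-s(S')x}\frac{(\varepsilon x)^r}{r!}\Delta(\D x),\qquad s(S')=a(S')+a(I\setminus S)+\varepsilon.
\]
Each $s(S')$ is the centre of a disc in \eqref{eq:discs}. For $r\ge1$, the integral has modulus $\varepsilon^r|F^{(r)}(s(S'))|/r!\le2^{-r}\sup_\Dcal|F|$, by Cauchy's inequality. For $r=0$, the integral equals $\int\D\Delta-F(s(S'))$, and the constant cancels in the sum because $S\ne\emptyset$. There are $3^{|I|}\le9^d$ pairs $S'\subseteq S\subseteq I$, and summing over $r$ completes the proof.
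\end{proof}

\section{Proofs of Section~\ref{sec:general}}\label{app:general}

We first record three bounds for the intensity \eqref{eq:gibbs}, with $\alpha\ne0$ and constants depending only on $(\alpha,\theta)$. The asymptotics of ratios of gamma functions show that the size \eqref{eq:size} satisfies $M\asymp c_0n^\alpha$, uniformly in $n\ge1$. Put $\omega=\max(100,\theta+\alpha+|1+\alpha|)$. Apply the inequalities $ue^{-u}\le u/(1+u)\le1-e^{-u}\le u$ at $u=x/n\le x$. They give
\begin{align}
\nu_0(\D x)&\ge cMx^{-1-\alpha}e^{-\omega x}\D x, \label{eq:low}\\
\nu_0(\D x)&\le CMx^{-1-\alpha}(1+x)\D x\qquad\text{if }\alpha<0. \label{eq:up}
\end{align}
If $\alpha>0$, then $\Phi_0(\tau)$ is at most the expected number of species in $\lceil n\tau\rceil$ plots of area $1/n$. Hence
\begin{equation}\label{eq:curve}
\Phi_0(\tau)\le CM\tau^\alpha,\qquad\tau\ge1.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:alt}}

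\textbf{Construction.} Let $P$ be monic of degree $d$ with $\max_\Sigma|P|\le1/M$. Moving each root to the nearest point of $[0,1]$ does not increase $|P|$ on $[0,1]$, so we may assume that all roots lie there. Let $r_1,\ldots,r_{2d+2}$ be the roots of $z(z-1)P(z)^2$.

Take $T=\max(d,\tau)$ if $\alpha>0$, and $T=d$ if $\alpha<0$. Let $b=\max(2,\lceil1-\alpha\rceil)$. With $w=z+\omega$, define
\[
B=\prod_{j=1}^{2d+2}\frac{z-r_j}{z+r_j+2\omega}=\prod_{j=1}^{2d+2}\frac{w-(r_j+\omega)}{w+(r_j+\omega)},\qquad V=\frac{w}{w+T},\qquad G=BV^4,\qquad f=(1-G)^b.
\]

We first regard these as functions of $w$, at scale $T$. Lemma~\ref{lem:laplace}(a) applies to $B$, because $\sum_j(r_j+\omega)\le4(\omega+1)T$. Thus $G$ is of type $(4,0)$, and
\[
1-G=(1-B)+B(1-V)(1+V+V^2+V^3)
\]
is of type $(0,1)$. Consequently $f$ is of type $(0,b)$, and $1-f=G\sum_{i=0}^{b-1}(1-G)^i$ is of type $(4,0)$. By Lemma~\ref{lem:laplace}(b) with $p=2$, we have $f=\int_0^\infty e^{-wx}h(x)\D x$, where
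\[
|h(x)|\le CT\min\{(Tx)^{b-2},(Tx)^{-2}\}\le CT^{-\alpha}x^{-1-\alpha}.
\]
The last step uses $-2\le-1-\alpha\le b-2$. The first bound also shows that $h$ is bounded.

From now on, all functions are evaluated in the variable $z$. Put
\[
\Delta(\D x)=\kappa MT^\alpha e^{-\omega x}h(x)\D x,\qquad\nu_1=\nu_0-\Delta.
\]
By \eqref{eq:low}, $|\Delta|\le\nu_0/2$ if $\kappa=\kappa(\alpha,\theta)>0$ is small enough, and then $\nu_1\in\Ncal(\nu_0)$. Since $G(0)=0$, we have $f(0)=1$. Therefore
\begin{equation}\label{eq:F}
F(z):=\int(1-e^{-zx})\Delta(\D x)=\kappa MT^\alpha\big[1-\{1-G(z)\}^b\big],\qquad\operatorname{Re}z>-\omega.
\end{equation}
On the positive axis, $F=\Phi_0-\Phi_1$. As $G(1)=0$, we obtain $\Phi_1(1)=\Phi_0(1)$.

\medskip\noindent
\textbf{The surveys are close.} On $\Dcal$ we have $|z(z-1)|\le12$ and $|z+r_j+2\omega|\ge\omega\ge100$. Lemma~\ref{lem:norming} gives
\[
|B(z)|\le12\,(10e)^{2d}M^{-2}\,100^{-2d-2}\le9^{-d}M^{-2},\qquad z\in\Dcal.
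\]
Also $\operatorname{Re}w>0$ on $\Dcal$, so $|V|\le\min\{1,(\omega+3)/T\}$ there. Hence $|G|\le1$ and $|1-(1-G)^b|\le2^b|G|$. Since $T^\alpha\le T$, equation \eqref{eq:F} yields $\sup_\Dcal|F|\le C\kappa\,9^{-d}/M$. By Lemma~\ref{lem:tv}, the total variation distance is at most $1/M$, after decreasing $\kappa$ if necessary.

\medskip\noindent
\textbf{Case $\bm{\alpha\in(0,1)}$.} For $\tau\ge2$ we have $(\tau+r_j+2\omega)/(\tau-r_j)\le1+4(\omega+1)/\tau$, so $B(\tau)\ge e^{-Cd/\tau}$. Moreover, $V(\tau)\ge\tau/(\tau+T)\ge1/(2+d/\tau)\ge e^{-d/\tau}/2$. As $0<G(\tau)<1$, equation \eqref{eq:F} gives
\[
F(\tau)\ge\kappa MT^\alpha G(\tau)\ge cM\tau^\alpha e^{-Cd/\tau}.
\]
Claim (i) follows from \eqref{eq:curve}.

\medskip\noindent
\textbf{Case $\bm{\alpha<0}$.} Here $\Phi_0(\infty)-\Phi_1(\infty)=\int\D\Delta=\kappa Md^\alpha f(0)=\kappa Md^\alpha$, which is claim (ii). \qed

\subsection{Proof of Theorem~\ref{thm:horizon}}

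\textbf{Lower bound.} Take $\nu_0$ and $\nu_1$ as in Proposition~\ref{prop:alt}(i). Put $v_i=\Phi_i(\tau)-\Phi_i(1)$ and $g=v_0-v_1=\Phi_0(\tau)-\Phi_1(\tau)$. For a predictor $\hat K$, let $\hat v=\hat K-K(1)$. Since $K(\tau)-K(1)$ is independent of the survey,
\begin{equation}\label{eq:reduce}
\E_{\nu_i}\{\hat K-K(\tau)\}^2\ge\E_{\nu_i}(\hat v-v_i)^2.
\end{equation}
The events $\{|\hat v-v_i|\ge g/2\}$, for $i=0,1$, cover the sample space, and the two laws are within $1/2$ in total variation. So for some $i$ the $i$th event has probability at least $1/4$ under $\nu_i$. Thus
\begin{equation}\label{eq:twopoint}
\max_{i=0,1}\,[\E_{\nu_i}\{\hat K-K(\tau)\}^2]^{1/2}\ge g/4.
\end{equation}
Dividing by $\Phi_i(\tau)\le\Phi_0(\tau)$ proves the local lower bound. The universal one follows by fixing $\alpha=\theta=1/2$ and choosing $\gamma$ so that the size equals $M$.

\medskip\noindent
\textbf{Upper bound.} The predictor $\hat K=0$ has relative error at most $(1+1/M)^{1/2}$, which suffices when $d\le64\tau$. Otherwise choose an even $k\in[d/32,d/16]$, so that $k\ge\tau$, and apply Lemma~\ref{lem:approx} with $p=0$. Pick sets $S_j$ with $a(S_j)=u_j$, and let $\hat K=\sum_jc_jK_{S_j}$.

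The error $\hat K-K(\tau)$ is a sum of contributions $\xi$, one for each species. Since $\sum_jc_j=1$, a species of density $x$ satisfies
\[
\E(\xi\mid x)=e^{-\tau x}-\sum_jc_je^{-u_jx},\qquad\E(\xi^2\mid x)\le\Big(1+\sum_j|c_j|\Big)^2(1-e^{-\tau x}).
\]
The second bound holds because $\xi=0$ for a species that is absent from the whole area $\tau$. By Campbell's formulas and $\min(1,\tau x)\le2(1-e^{-\tau x})$, the bias has modulus at most $Ce^{-k/(2\tau)}\Phi(\tau)$, and the variance is at most $CM^{1/2}\Phi(\tau)$. The same bounds hold for a fixed community, by independence of the species.

As $\Phi(\tau)\ge M$, the relative error is at most $Ce^{-d/(64\tau)}+CM^{-1/4}$. Finally, $M^{-1/4}\le Ce^{-cd}\le Ce^{-cd/\tau}$ by Proposition~\ref{prop:d}. \qed

\subsection{Proof of Theorem~\ref{thm:richness}}

The argument for \eqref{eq:twopoint} also applies with $\tau=\infty$. Together with Proposition~\ref{prop:alt}(ii), it gives the lower bound.

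For the upper bound, let $p=\lceil2-\alpha\rceil$ and $\nu\in\Ncal(\nu_0)$. If $d<32(2p+2)$, take $\hat N=K(1)$. Then $N-\hat N$ is Poisson with mean at most $3M/2$, so the error is at most $CM\le CMd^\alpha$.

Otherwise choose a multiple $k$ of $2p+2$ in $[d/32,d/16]$. Apply Lemma~\ref{lem:approx}(b), and put $\hat N=\sum_jc_jK_{S_j}$ with $a(S_j)=u_j$. Since $\sum_jc_j=1$, a species contributes
\[
\xi=-\sum_jc_j\bm{1}\{\text{the species is absent from every plot of }S_j\}
\]
to $\hat N-N$. By \eqref{eq:up}, the bias has modulus at most
\[
CM\int_0^\infty x^{-1-\alpha}(1+kx)^{1-p}\D x\le CMk^\alpha\le CMd^\alpha.
\]
As $u_j\ge1/2$, Minkowski's inequality gives $\E(\xi^2\mid x)\le(\sum_j|c_j|)^2e^{-x/2}$. By \eqref{eq:up} again, the variance is at most $CM^{3/2}$. Since $d\le C\log M$, we have $M^{3/4}\le CMd^\alpha$, and the proof is complete. \qed

\section{Proofs of Section~\ref{sec:examples}}\label{app:examples}

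We use Descartes' rule for exponential sums \citep[Chapter~3]{Bor95}. Let $u_0<\cdots<u_l$. The number of real zeros of a non-zero sum $\sum_jc_je^{-u_jx}$, counted with multiplicity, is at most the number of sign changes of $(c_0,\ldots,c_l)$. In particular, the matrix with entries $1-e^{-u_kx_i}$, $1\le i,k\le l$, is invertible for distinct positive $u_k$ and distinct positive $x_i$. Otherwise a sum with at most $l+1$ terms would vanish at the $l+1$ points $0,x_1,\ldots,x_l$.

The next lemma is a case of the improvement theorem of Pinkus and \citet{Smi78}. We include its short proof.

\begin{lemma}\label{lem:smith}
Let $1<\tau<\infty$, and let $X$ be a set of $n$ positive numbers. Let $e_b$ and $e^*_c$ be the unique bias functions that vanish on $X$. Then, for every positive $x\notin X$, we have $e^*_c(x)\ne0$ and $0<e_b(x)/e^*_c(x)\le1$.
\end{lemma}

\begin{proof}
For exponents $0=u_0<u_1<\cdots<u_n<\tau$, let $\phi$ be the function $e^{-\tau x}+\sum_k\beta_ke^{-u_kx}$ that vanishes on $X\cup\{0\}$. It has $n+2$ terms and $n+1$ zeros. Hence these zeros are simple, there are no others, and $\beta_k$ has sign $(-1)^{n+1-k}$. Also, $\phi$ is positive near $-\infty$.

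Increase a single exponent $u_k$, with $k\ge1$, while preserving the strict order, and call the new function $\tilde\phi$. The difference $\phi-\tilde\phi$ has at most $n+2$ terms and the same $n+1$ zeros, so its coefficients also alternate. Its coefficient at $u_k$ is $\beta_k$, and exactly $n+1-k$ of its exponents exceed $u_k$. Its coefficient at the largest exponent is therefore positive. Thus $\tilde\phi$ and $\phi-\tilde\phi$ have the same simple zeros, no other zeros, and the same sign near $-\infty$. It follows that $0<\tilde\phi/\phi<1$ away from these zeros.

We pass from the exponents $k/n$ to the exponents $s_k\ge k/n$ by such steps, in the order $k=n,\ldots,1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:worst}}

\textbf{Part (i).} Suppose first that $\tau<\infty$. For $x>0$, let $C_x$ be the set of $b\in\R^n$ for which $e_b(x)$ lies between $0$ and $e^*_c(x)$. These sets are closed and convex. By the invertibility noted above, the intersection of any $n$ of them is compact. By Helly's theorem, it suffices to show that any $n+1$ of them intersect.

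Take distinct positive $x_0,\ldots,x_n$. Let $\phi_i$ and $\phi_i^*$ be the bias functions, for $\ba$ and for $\aeq$ respectively, that vanish at all these points except $x_i$. The $\phi_i^*$ are linearly independent, because $\phi^*_i(x_i)\neq0$. They are therefore an affine basis of the $n$-dimensional affine space of bias functions for $\aeq$. Write $e^*_c=\sum_it_i\phi_i^*$ with $\sum_it_i=1$.

Then $\sum_it_i\phi_i$ equals $e_b$ for some $b$, and
\[
e_b(x_i)=t_i\phi_i(x_i)=e^*_c(x_i)\,\phi_i(x_i)/\phi^*_i(x_i).
\]
By Lemma~\ref{lem:smith}, this $b$ belongs to every $C_{x_i}$.

For $\tau=\infty$, keep $c$ fixed and take solutions $b$ along a sequence of finite $\tau\to\infty$. Their values $e_b$ at $n$ fixed points stay bounded, so the solutions are bounded. Any limit point has the required property.

\medskip\noindent
\textbf{Part (ii): the limit.} Put $\varphi_s(x)=(1-e^{-sx})/(1-e^{-\tau x})$ for $s\in\Sigma\setminus\{0\}$. These functions extend continuously to $[0,\infty]$, so the minimum in \eqref{eq:limit} is attained. Call it $E(\ba)$. The linear predictor with the minimizing coefficients has bias of modulus at most $E(\ba)\Phi(\tau)$, and variance at most $(1+\sum_s|b_s|)^2\Phi(\tau)$. Hence $\limsup_MR(\ba,M,\tau)\le E(\ba)$.

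Conversely, let $0<E'<E(\ba)$. The closed sets $\{b:|1-\sum_sb_s\varphi_s(x)|\le E'\}$, for $x>0$, have empty intersection, and some finite intersection of them is bounded. So there is a finite set $X\subset(0,\infty)$ on which the error $E''$ of best uniform approximation exceeds $E'$. By finite-dimensional duality, there is a signed measure $\sigma=\sigma_+-\sigma_-$ on $X$ such that
\[
|\sigma|(X)=1,\qquad\sigma(X)=E'',\qquad\int\varphi_s\,\D\sigma=0\quad\text{for all }s\in\Sigma\setminus\{0\}.
\]
Define $\nu_\pm(\D x)=L\sigma_\pm(\D x)/(1-e^{-\tau x})$. The curves $\Phi_\pm$ agree on $\Sigma$, so the two surveys have the same law. Moreover $\Phi_\pm(1)\ge M$ for large $L$, and $\Phi_\pm(\tau)=L(1\pm E'')/2$.

By \eqref{eq:reduce} and the triangle inequality in $L^2$, the two root mean squared errors of any predictor add up to at least $LE''=E''\{\Phi_+(\tau)+\Phi_-(\tau)\}$. One of the relative errors is thus at least $E''$. Hence $R(\ba,M,\tau)\ge E(\ba)$ for every $M$, which proves \eqref{eq:limit}.

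\medskip\noindent
\textbf{Part (ii): the strict inequality.} Let $l=|\Sigma|-1$. We first show that a non-trivial combination $\sum_sb_s\varphi_s$ has at most $l-1$ zeros in $[0,\infty]$. Its numerator $\sum_sb_s(1-e^{-sx})$ has at most $l$ real zeros, one of which is at the origin. A zero of the combination at $0$ makes that zero double. A zero at $\infty$ removes the constant term and lowers the bound by one. This proves the claim, so the $\varphi_s$ form a Haar system on $[0,\infty]$. By Chebyshev's alternation theorem, the error of a best approximation from their span, if it is not identically zero, takes alternating signs at $l+1$ points.

Let $c$ be optimal for $\aeq$, and take $b$ from part (i). Then $|e_b|\le|e_c^*|$, so $E(\ba)\le E(\aeq)$. Suppose that $\ba\ne\aeq$ and that equality holds. Since $a_n<a_1=s_1$, the pooled area $a_n$ is different from $s_1,\ldots,s_n$, and so $l\ge n+1$. Up to sign, $e_b(x)/(1-e^{-\tau x})$ is the error of a best approximation for $\ba$. It is not identically zero, because $e_b$ contains the term $e^{-\tau x}$. Hence $e_b$ has at least $n+1$ positive zeros, besides its zero at the origin. This is impossible for a sum with at most $n+2$ terms. \qed

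\subsection{Proof of Corollary~\ref{cor:nested}}

Both sets are intervals, by convexity, so we compare their endpoints. Let $\mathcal{K}$ be the convex cone of the vectors $(\tilde\Phi(k/n))_{k=1}^n$, as $\tilde\nu$ ranges over the intensities with $\tilde\Phi(\tau)<\infty$. Let $y$ be the vector associated with $\nu$. Then $y$ is interior to $\mathcal{K}$. Otherwise a supporting hyperplane would give a non-trivial, non-negative function $\sum_kc_k(1-e^{-kx/n})$ with zero $\nu$-integral, and this function would have infinitely many zeros.

For $\tilde y\in\mathcal{K}$, let $v(\tilde y)$ be the infimum of $\tilde\Phi(\tau)$ over the intensities with vector $\tilde y$. Thus $v(y)$ is the lower endpoint of $\Ical(\aeq,\nu,\tau)$. The function $v$ is finite, convex and positively homogeneous. It therefore has a subgradient $c$ at $y$, with $c\cdot\tilde y\le v(\tilde y)$ on $\mathcal{K}$ and equality at $y$. Testing on point masses gives $e^*_c\le0$, and the equality at $y$ gives $\int e^*_c\,\D\nu=v(y)-\Phi(\tau)$.

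By Theorem~\ref{thm:worst}(i), there is $b$ with $e^*_c\le e_b\le0$. If $\tilde\Phi=\Phi$ on the pooled areas of $\ba$ and $\tilde\Phi(\tau)<\infty$, then
\[
\tilde\Phi(\tau)-\Phi(\tau)=\int e_b\,\D\nu-\int e_b\,\D\tilde\nu\ge\int e_c^*\,\D\nu=v(y)-\Phi(\tau).
\]
Hence $\tilde\Phi(\tau)\ge v(y)$, which settles the lower endpoints.

If the upper endpoint of $\Ical(\aeq,\nu,\tau)$ is infinite, nothing remains to be proved. Otherwise the corresponding supremum is a concave and positively homogeneous function of $\tilde y$. It is finite at the interior point $y$, and hence on all of $\mathcal{K}$. The same argument then applies with a supergradient, and with all inequalities reversed. \qed

\end{document}
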